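\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,graphicx}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Hfin}{\mathcal{H}_{\mathrm{fin}}}
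\newcommand{\eps}{\varepsilon}
\newcommand{\seq}{\subseteq}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\mre}{m^{\mathrm{re}}}
\newcommand{\magn}{m^{\mathrm{ag}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\rvc}{rVCdim}
\DeclareMathOperator{\evc}{eVCdim}
\DeclareMathOperator{\pvc}{pVCdim}

\title[The Fundamental Theorem under Computational Constraints]{The Fundamental Theorem of Statistical Learning for Computable and Efficient Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Fundamental Theorem of Statistical Learning makes two assertions: one dimension determines how many examples are needed to learn a class, and every learnable class is learned by empirical risk minimization. We settle both assertions for partial computable, total computable and polynomial-time learners. The first holds in all three models: a suitable effective VC-dimension gives the optimal sample complexity up to universal constants. The second holds for computable learners once the class is enlarged. In particular, a class is computably learnable in the realizable case if and only if its samples are realized by a recursively enumerably representable class of finite VC-dimension, which answers a question of Kattermann and Krapp. In polynomial time the second assertion fails. Unless $\NP\seq\Ppoly$, there is a class of VC-dimension one that is agnostically learnable in polynomial time at the optimal rate, although the outputs of every polynomial-time learner for it have infinite VC-dimension and every polynomial-time sample compression scheme for it has unbounded size. For learners given by polynomial-size circuits, empirical risk minimization over an enlarged class is universal if and only if $\NP\seq\Ppoly$.
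\end{abstract}

\maketitle

\section{Introduction}

The theory of \emph{Probably Approximately Correct} (PAC) learning rests on the \emph{Fundamental Theorem of Statistical Learning} \cite{vc,blumer}. Its first part says that the VC-dimension of a hypothesis class decides whether the class is learnable and how many examples this takes. Its second part says that a single method, \emph{empirical risk minimization} (ERM), learns every learnable class. Both parts treat learners as arbitrary functions. Agarwal et al.~\cite{agar} introduced \emph{computable} PAC (CPAC) learning to find out what remains when learners have to be algorithms, as a step towards the efficient learning of Valiant~\cite{valiant}.

For computable learners that halt on every sample, there is a qualitative answer. Building on \cite{sterk}, Delle Rose et al.~\cite{rose} showed that a class has such a learner exactly when its \emph{effective} VC-dimension is finite. They also confirmed the conjecture of \cite{agar2} that the class is then contained in one with a proper computable learner, in fact a computable ERM.

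In the realizable case a learner may diverge on samples that the class does not explain, and strictly more classes become learnable. The basic examples are the \emph{recursively enumerably representable} (RER) classes of finite VC-dimension, which are learned by searching through a list of their members \cite{agar}. Kattermann and Krapp~\cite{kk} characterized several variants of CPAC learning in terms of RER classes. They left the realizable case open and asked whether searching through such a list always suffices \cite[Question 31]{kk}.

The same problem arises for efficient learners. ERM over a given class can be $\NP$-hard, and the classical remedy is to pass to a larger class on which it is easy \cite{pv}. An efficient learner can always be made to output short consistent hypotheses \cite{schapire} (see also \cite{bp}), but the resulting dimension bounds grow with the bit length of the examples. This leaves open whether every efficiently learnable class lies in a class of finite VC-dimension with an efficient ERM.

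This paper answers both questions. Computable learning can always be carried out by ERM over an RER class of finite VC-dimension. Efficient learning cannot always be carried out by ERM, or by any other method whose outputs have finite VC-dimension, unless $\NP\seq\Ppoly$. The first part of the Fundamental Theorem, in contrast, holds in all of these models with its classical rates.

\subsection{Organization and contributions}
Section~\ref{sec prelims} fixes notation and collects known results. In Section~\ref{sec rer} we describe the VC-dimension by \emph{envelopes}, which are sets of small labeled patterns. Requiring an envelope to be recursively enumerable, decidable, or decidable in polynomial time gives three dimensions, the second of which is the effective VC-dimension. Theorem~\ref{thm real} is the Fundamental Theorem for realizable CPAC learning. It answers the question from \cite{kk} affirmatively, shows that randomized and partial predictors learn no further classes, and adds a characterization by computable sample compression. The proof adapts the no-free-lunch argument of \cite{agar,sterk} and the truncation of \cite{rose} so that they use only positive information.

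Theorem~\ref{thm rates} in Section~\ref{sec rates} shows that the three dimensions determine the optimal sample complexity in the three models. One consequence is that any efficient learner for the realizable case can be replaced by an efficient agnostic learner with the optimal rate. As usual in CPAC learning, this concerns a fixed class and sample sizes that do not depend on the bit length of the examples. Polynomial-time envelopes are worst-case relatives of the refutation algorithms of \cite{vadhan}. For a class with one member they amount to the membership comparable sets of \cite{ogihara,bks}.

Section~\ref{sec erm} contains our main negative result, Theorem~\ref{thm sep}. It also applies to randomized learners whose sample size is polynomial in the bit length. The closest earlier result is due to Alon et al.~\cite{ahhm}, who used the graphs of \cite{goos,balodis} to show that ERM and bounded compression fail for classes of \emph{partial} functions. Pabbaraju~\cite{pab} carried the failure of compression over to total functions with infinitely many labels. For total binary classes no such failure is possible without computational restrictions \cite{my}. Our new step is Proposition~\ref{prop transfer}, which hides partial classes inside a total binary class so that no efficient algorithm can tell the difference. The theorem differs from the examples of \cite{nk}, in which uniform convergence fails for particular algorithms. It also differs from the tradeoffs of \cite{bkst}, in which efficient learners need many examples: our class is efficiently learnable from as few examples as is statistically possible, up to a constant factor. Table~\ref{table main} gives an overview.

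\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l||c|c|c||c|c|}
\hline
Learner & Dimension $d$ & Realizable & Agnostic & ERM suffices & Compression size\\
\hline\hline
computable & $\rvc$ & $\Theta\big(\frac{d+\ln(1/\delta)}{\eps}\big)$ & -- & yes & $\tilde O(d^2)$\\
\hline
total computable & $\evc$ & $\Theta\big(\frac{d+\ln(1/\delta)}{\eps}\big)$ & $\Theta\big(\frac{d+\ln(1/\delta)}{\eps^2}\big)$ & yes \cite{rose} & $\tilde O(d^2)$\\
\hline
efficient & $\pvc$ & $\Theta\big(\frac{d+\ln(1/\delta)}{\eps}\big)$ & $\Theta\big(\frac{d+\ln(1/\delta)}{\eps^2}\big)$ & no & unbounded for $d=1$\\
\hline
\end{tabular}}
\medskip
\caption{The Fundamental Theorem in three models. ERM may use any larger class of finite VC-dimension. The last two entries of the last row assume $\NP\not\seq\Ppoly$.}\label{table main}
\end{table}

\section{Preliminaries}\label{sec prelims}

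We mostly use the notation of \cite{kk}. The label set is $\cY=\{0,1\}$. The domain is $\cX=\N$, identified with the binary strings in length-lexicographic order. We put $[n]=\{1,\dots,n\}$. A \emph{hypothesis} is a function $h\colon\cX\to\cY$, a \emph{class} is a nonempty set of hypotheses, and $\Hfin$ is the class of hypotheses with finite support. A \emph{pattern} on a finite set $X\seq\cX$ is a function $\sigma\colon X\to\cY$. A family of total or partial functions \emph{shatters} $X$ if every pattern on $X$ extends to a member of the family. Its \emph{VC-dimension} is the supremum of the sizes of the shattered sets.

A \emph{sample} $S$ is a finite sequence of examples $(x,y)\in\cX\times\cY$, and $|S|$ is its length. The fraction of its examples that $h$ misclassifies is $L_S(h)$, and $h$ is \emph{consistent} with $S$ if $L_S(h)=0$. The set of samples consistent with some member of $\cH$ is $\cS_\cH$. For a distribution $\D$ on $\cX\times\cY$, the \emph{loss} $L_\D(h)$ is the probability that $h(x)\neq y$. We call $\D$ \emph{realizable} if $L_\D(h)=0$ for some $h\in\cH$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

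\begin{definition}
A \textbf{learner} is a partial map $\cA$ from samples to hypotheses. Fix a class $\cH$ with $\cS_\cH\seq\dom(\cA)$. Let $\mre_\cA(\eps,\delta)$ be the least $m_0\geq1$ such that
\[
\Pr_{S\sim\D^m}\Big[L_\D(\cA(S))\leq\inf_{h\in\cH}L_\D(h)+\eps\Big]\geq1-\delta
\]
for all $m\geq m_0$ and all realizable $\D$. For total $\cA$ define $\magn_\cA(\eps,\delta)$ in the same way with all distributions $\D$. The learner learns $\cH$ \textbf{realizably} or \textbf{agnostically} if the respective quantity is finite for all $\eps,\delta\in(0,1)$. It is \textbf{proper} if its outputs lie in $\cH$. It is an \textbf{ERM} for $\cH$ if, in addition, $\cA(S)$ minimizes $L_S$ over $\cH$.
\end{definition}

\begin{definition}
A learner $\cA$ is \textbf{computable} if some algorithm halts exactly on the samples $S\in\dom(\cA)$ and returns a program for $\cA(S)$. A class is \textbf{CPAC} learnable if a computable learner learns it, and \textbf{SCPAC} learnable if, moreover, the sample complexity has a computable upper bound. A class is \textbf{RER} if some algorithm lists programs that compute exactly its members. A learner is \textbf{efficient} if it is total and $\cA(S)(x)$ can be computed in time polynomial in the bit length of $(S,x)$.
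\end{definition}

Totality is no restriction for efficient learners. If the time bound is only known to hold on $\cS_\cH$, we can stop the computation when the bound is exceeded and return the label $0$.

\begin{definition}
A \textbf{compression scheme} for $\cH$ of size $k(\cdot)$ is a partial map $\rho$ from pairs $(T,b)$ to hypotheses with the following property. For every $S\in\cS_\cH$ with $|S|\leq m$ there are a sequence $T$ of examples from $S$ and a bit string $b$ such that $|T|+|b|\leq k(m)$ and $\rho(T,b)$ is consistent with $S$. Such a pair is a \textbf{key} of $S$. Computable and efficient schemes are defined as for learners.
\end{definition}

For a computable scheme a key can be found by search, so we need no separate compression map. Over a fixed set of $n$ points there are at most $(2n+3)^k$ keys of size at most $k$, since each is a word of length $k$ over $2n$ examples, two bits and a blank.

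The \emph{effective VC-dimension} $\evc(\cH)$ is the least $k$ for which an algorithm, given any $k+1$ distinct points, returns a pattern on them that no member of $\cH$ extends. It is finite exactly for the agnostically CPAC learnable classes \cite{rose}. We also use the following results.

\begin{fact}[Classical sample bounds]\label{fact classical}
Let $0<\eps,\delta\leq1/100$.
\begin{enumerate}
\item If $|\cH|\geq3$, then every learner has $\mre_\cA(\eps,\delta)\geq c\ln(1/\delta)/\eps$ and $\magn_\cA(\eps,\delta)\geq c\ln(1/\delta)/\eps^2$ \textup{\cite[Chapter 5]{ab}}.
\item If $\vc(\cH)=d<\infty$, then every ERM for $\cH$ has $\mre_\cA(\eps,\delta)\leq C(d\ln(1/\eps)+\ln(1/\delta))/\eps$ \textup{\cite{blumer}}. The majority vote of its outputs on certain subsamples, whose positions are computable from $|S|$, has $\mre_\cA(\eps,\delta)\leq C(d+\ln(1/\delta))/\eps$ \textup{\cite{hanneke}}.
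\end{enumerate}
\end{fact}

\begin{fact}[Sauer's Lemma and the density bound of \cite{hlw}]\label{fact sauer}
Let $V$ be a set of patterns on the same $n$ points with $\vc(V)\leq k$. Then $|V|\leq\sum_{i\leq k}\binom ni\leq(n+1)^k$, and the sum is at most $(en/k)^k$ if $n\geq k\geq1$. At most $k|V|$ unordered pairs from $V$ differ in exactly one point.
\end{fact}

\begin{fact}[Leave-one-out to PAC, \cite{acsz}]\label{fact loo}
Let $\cF$ be a total learner that ignores the order of the examples. Suppose that, for almost every sample $S$ of any length drawn from $\D$, there are at most $M$ indices $i$ such that $\cF$ misclassifies the $i$-th example when trained on the others. Let $n$ be a multiple of $4$. Then with probability at least $1-\delta$ over $S\sim\D^n$, the majority vote of the outputs of $\cF$ on the prefixes of $S$ of lengths $n/4,\dots,n-1$ has loss at most $C(M+\ln(2/\delta))/n$.
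\end{fact}

\section{Envelopes and RER Classes}\label{sec rer}

A learner that may diverge cannot in general be used to find a pattern that is missing from a class. It can be used to list patterns, in such a way that every realized pattern appears and some pattern never does. This suggests the following definition.

\begin{definition}
A \textbf{$k$-envelope} for $\cH$ is a set $W$ of patterns on $(k+1)$-element sets such that, for every $X\seq\cX$ with $|X|=k+1$,
\begin{enumerate}
\item $h|_X\in W$ for all $h\in\cH$, and
\item some pattern on $X$ is not in $W$.
\end{enumerate}
Let $\rvc(\cH)$ be the least $k$ for which $\cH$ has a recursively enumerable (r.e.) $k$-envelope, and $\pvc(\cH)$ the least $k$ for which it has a $k$-envelope in $\Ptime$. The value is $\infty$ if there is no such $k$.
\end{definition}

Arbitrary envelopes give $\vc(\cH)$ and decidable ones give $\evc(\cH)$. Therefore
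\[
\vc(\cH)\leq\rvc(\cH)\leq\evc(\cH)\leq\pvc(\cH).
\]
Given a $k$-envelope $W$, call a pattern \emph{admissible} if all its restrictions to $k+1$ points lie in $W$. Restrictions of admissible patterns are admissible, and so are all finite restrictions of members of $\cH$. The admissible patterns shatter no set of size $k+1$.

We write $\sigma^0$ for the hypothesis that extends a pattern $\sigma$ by zeros. The next construction is the one used in \cite{rose} for decidable envelopes.

\begin{lemma}\label{lem cover}
Let $W$ be a $k$-envelope for $\cH$ and put
\[
\cG_W=\{\sigma^0\colon\sigma\text{ is an admissible pattern on }\{0,\dots,n\}\text{ for some }n\in\N\}.
\]
Then $\cS_\cH\seq\cS_{\cG_W}$ and $\vc(\cG_W)\leq k+1$. If $W$ is r.e., then $\cG_W$ is RER.
\end{lemma}

\begin{proof}
If $h\in\cH$ is consistent with $S$ and $n$ bounds the points of $S$, then $(h|_{\{0,\dots,n\}})^0$ lies in $\cG_W$ and is consistent with $S$. Suppose that $\cG_W$ shatters $x_0<\dots<x_{k+1}$. Then every pattern $\tau$ on $\{x_0,\dots,x_k\}$ extends to some $\sigma^0\in\cG_W$ with $\sigma^0(x_{k+1})=1$. The initial segment $\dom(\sigma)$ contains $x_{k+1}$ and hence all $x_i$. So every such $\tau$ lies in $W$, a contradiction. Finally, admissibility is a finite conjunction of statements of the form $\tau\in W$, so it is r.e.\ if $W$ is.
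\end{proof}

The near-quadratic compression scheme of Cai et al.~\cite{cai} can be run on a class that is only given by a list. We show this in Appendix~\ref{app comp}.

\begin{lemma}\label{lem comp}
Every RER class of VC-dimension at most $d$, where $d\geq2$, has a computable compression scheme of size at most $Cd^2\ln^2d$.
\end{lemma}

\begin{theorem}[Fundamental Theorem for realizable CPAC learning]\label{thm real}
The following conditions on a class $\cH$ are equivalent.
\begin{enumerate}
\item $\cH$ is realizably SCPAC learnable.
\item $\cH$ is realizably CPAC learnable.
\item There are $m\geq1$, $\gamma>0$ and a randomized algorithm $M$, which need not halt, such that for every realizable $\D$
\[
\Pr_{S\sim\D^m,\ (x,y)\sim\D,\ M}\big[M(S,x)\text{ halts with output }y\big]\geq\tfrac12+\gamma.
\]
\item $\rvc(\cH)<\infty$.
\item Some RER class $\cG$ has $\vc(\cG)<\infty$ and $\cS_\cH\seq\cS_\cG$.
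\item $\cH$ is contained in a properly realizably SCPAC learnable class.
\item $\cH$ has a computable compression scheme of bounded size.
\end{enumerate}
If $d=\rvc(\cH)$ is finite, then every $\cG$ as in \textup{(5)} has $\vc(\cG)\geq d$, and there is one with $\cG\seq\Hfin$ and $\vc(\cG)\leq d+1$.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2) is trivial, and (2)$\Rightarrow$(3) follows by taking $\eps=\delta=1/8$.

(3)$\Rightarrow$(4). We may assume that $\gamma$ is rational. Fix $n\geq m/\gamma$. For a pattern $\sigma$ on $n$ points let $s(\sigma)$ be the probability in (3) when $\D$ is uniform on the graph of $\sigma$. Put
\[
W=\{\sigma\colon s(\sigma)>\tfrac12+\tfrac\gamma2\}.
\]
Running $M$ for more and more steps on all relevant inputs and coin sequences approximates $s(\sigma)$ from below, so $W$ is r.e. By (3) it contains all restrictions of members of $\cH$ to $n$ points. Now fix $n$ points and choose $\sigma$ on them uniformly at random. The test point $x$ occurs in $S$ with probability at most $m/n$. If it does not, then $\sigma(x)$ is independent of the run of $M$. So the mean of $s(\sigma)$ is at most $\frac12+\frac m{2n}\leq\frac12+\frac\gamma2$, and some $\sigma$ is not in $W$. Thus $W$ is an $(n-1)$-envelope.

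(4)$\Rightarrow$(5) is Lemma~\ref{lem cover}, which also gives $\cG\seq\Hfin$ and $\vc(\cG)\leq d+1$. Conversely, if $\cG$ is as in (5) and $\vc(\cG)=k$, then the restrictions of its members to $k+1$ points form an r.e.\ $k$-envelope for $\cH$. Hence $k\geq d$.

(5)$\Rightarrow$(6). The class $\cH\cup\cG$ realizes the same samples as $\cG$, so it has the same VC-dimension. Returning the first consistent hypothesis in a listing of $\cG$ is a computable ERM for $\cH\cup\cG$ on these samples. Now apply Fact~\ref{fact classical}(2).

(6)$\Rightarrow$(1) is trivial, and (5)$\Rightarrow$(7) follows from Lemma~\ref{lem comp}.

(7)$\Rightarrow$(4). Let $k$ bound the size of the scheme and choose $n$ with $(2n+3)^k<2^n$. The patterns on $n$ points that, viewed as samples, have a key of size at most $k$ form an r.e.\ set. A key serves at most one pattern on a given set of points, so this set is an $(n-1)$-envelope.
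\end{proof}

The equivalence of (2) and (5) answers \cite[Question 31]{kk}.

\begin{remark}[Proper learning]
It is also asked in \cite[Remark 21]{kk} whether proper CPAC and proper SCPAC learnability agree in the realizable case. They do. By \cite[Lemmas 13 and 19]{kk}, the image of a proper computable learner for $\cH$ is an RER class $\cG\seq\cH$ with $\cS_\cG=\cS_\cH$. The proof of (5)$\Rightarrow$(6) then applies with $\cH\cup\cG=\cH$.
\end{remark}

\begin{example}[The four dimensions differ]\label{ex dims}
There are countably many pairs $(k,W)$ in which $W$ is an r.e.\ set that omits a pattern on every $(k+1)$-element set. Give these pairs disjoint sets of size $k+1$, and choose an omitted pattern on each. The zero extensions of the chosen patterns have disjoint supports. They form a subclass of $\Hfin$ with $\vc\leq1$ and $\rvc=\infty$.

Every RER class has $\rvc=\vc$ by Theorem~\ref{thm real}. So for $1\leq k\leq\ell\leq\infty$ the class $\cH^{k,\ell}$ of \cite[Theorem 27]{kk} has $\rvc=k$ and $\evc=\ell$.

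Finally, run the first construction over an effective list of all clocked polynomial-time machines, choosing any pattern when none is omitted. Gluing the patterns together gives one computable hypothesis $h$ with $\evc(\{h\})=0$ and $\pvc(\{h\})=\infty$.
\end{example}

\section{Sample Complexity}\label{sec rates}

Each of the three effective dimensions plays the quantitative role of the VC-dimension for one type of learner.

\begin{theorem}[Quantitative Fundamental Theorem]\label{thm rates}
Let $|\cH|\geq3$. Consider computable learners and $d=\rvc(\cH)$, or total computable learners and $d=\evc(\cH)$, or efficient learners and $d=\pvc(\cH)$. Every learner $\cA$ of the given type satisfies
\[
\mre_\cA(\eps,\delta)\geq c\,\frac{d+\ln(1/\delta)}{\eps}\qquad\text{for all }0<\eps,\delta\leq1/100,
\]
and some learner of this type satisfies the reverse inequality, with $C$ in place of $c$, for all such $\eps,\delta$. For total computable and for efficient learners the same holds for $\magn_\cA$ with $\eps^2$ in the denominator.
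\end{theorem}

For the lower bounds we test the learner on the classical hard distributions (see \cite[Chapter 5]{ab}) and collect the patterns on which it succeeds.

\begin{lemma}\label{lem lower}
Let $\cH$ be any class, let the type of $\cA$ and the dimension $d$ correspond as in Theorem~\ref{thm rates}, and let $0<\eps,\delta\leq1/100$. Then $d\leq64\,\eps\,\mre_\cA(\eps,\delta)+1$. For the two total types, also $d\leq2^{13}\eps^2\,\magn_\cA(\eps,\delta)$.
\end{lemma}

\begin{proof}
Assume that $m=\mre_\cA(\eps,\delta)$ is finite. Fix a rational $p\in[8\eps,16\eps]$ and put $k=\lceil4pm\rceil$. For a pattern $\sigma$ on $x_0<\dots<x_k$, let $\D_\sigma$ give mass $1-p$ to $(x_0,\sigma(x_0))$ and mass $p/k$ to each other $(x_i,\sigma(x_i))$. Draw $S\sim\D_\sigma^m$ and a uniform $i\in[k]$. Let $e(\sigma)$ be the probability that $\cA(S)$ is undefined or differs from $\sigma$ at $x_i$.

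Suppose that $\sigma$ extends to a member of $\cH$. With probability at least $7/8$ the learner then errs on at most a fraction $\eps/p\leq1/8$ of $x_1,\dots,x_k$, so $e(\sigma)\leq1/4$. On the other hand, $x_i$ occurs in $S$ with probability at most $mp/k\leq1/4$. Hence the mean of $e(\sigma)$ over all patterns on the same points is at least $3/8$. It follows that
\[
W=\{\sigma\colon e(\sigma)<1/3\}
\]
is a $k$-envelope. Now $1-e(\sigma)$ is a sum of $k(k+1)^m$ terms. Each term is a fixed rational weight times the indicator that one evaluation $\cA(S)(x_i)$ halts with the right label. Since $k$ and $m$ are fixed, $W$ is r.e., decidable or in $\Ptime$ when $\cA$ is computable, total computable or efficient, respectively. Thus $d\leq k\leq64\eps m+1$.

Now assume that $m=\magn_\cA(\eps,\delta)$ is finite. Fix a rational $\beta\in[4\eps,8\eps]$ and put $n=\lceil128\beta^2m\rceil$. For a pattern $\sigma$ on $n$ points, let $\D_\sigma$ choose one of them uniformly and label it according to $\sigma$ with probability $\frac12+\beta$. Let $e(\sigma)$ be the expected fraction of these points on which $\cA(S)$ differs from $\sigma$, for $S\sim\D_\sigma^m$. A hypothesis that differs from $\sigma$ on a fraction $u$ has loss $\frac12-\beta+2\beta u$. So again $e(\sigma)\leq1/4$ if $\sigma$ extends to a member of $\cH$. If $\sigma$ and $\sigma'$ differ in exactly one point, then
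\[
\mathrm{KL}(\D_\sigma^m\,\|\,\D_{\sigma'}^m)=\frac mn\,2\beta\ln\frac{1+2\beta}{1-2\beta}\leq\frac{16\beta^2m}n\leq\frac18.
\]
By Pinsker's Inequality the two sample distributions have total variation distance at most $1/4$. The two error probabilities at that point therefore sum to at least $3/4$. So the mean of $e(\sigma)$ is at least $3/8$, and we conclude as before that $d\leq n-1\leq2^{13}\eps^2m$.
\end{proof}

The class $\cG_W$ does not give efficient learners, because the initial segment below a point is exponentially long in its bit length. Instead we apply the one-inclusion algorithm of \cite{hlw} to the admissible patterns on the sample itself.

\begin{lemma}\label{lem oig}
Let $W$ be a $k$-envelope with $k\geq1$. There is a total learner $\cB$, running in polynomial time with oracle $W$, with the following property. If every finite subset of the support of $\D$ is the graph of an admissible pattern, then for all $n\geq1$ and $\delta\in(0,1)$,
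\[
\Pr_{S\sim\D^n}\Big[L_\D(\cB(S))\leq C\,\frac{k+\ln(1/\delta)}n\Big]\geq1-\delta.
\]
\end{lemma}

\begin{proof}
For a finite set $X$ let $V(X)$ be the set of admissible patterns on $X$. It can be computed by adding the points one at a time and discarding the inadmissible extensions. By Fact~\ref{fact sauer}, at most $(|X|+1)^k$ patterns survive each step, so this takes polynomial time.

Join two members of $V(X)$ if they differ in exactly one point. By Fact~\ref{fact sauer}, every nonempty induced subgraph has a vertex of degree at most $2k$. Repeatedly remove the first such vertex and direct its remaining edges away from it. The resulting orientation depends only on $X$ and has out-degrees at most $2k$.

Given a sample $T$ and a point $x$, let $X$ consist of $x$ and the points of $T$. At most two members of $V(X)$ are consistent with $T$. If there is exactly one, let $\cF(T)(x)$ be its value at $x$. If there are two, use the head of the edge between them. If there is none, use $0$.

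Suppose that $S$ is labeled by $\sigma\in V(X)$, where $X$ is the set of points of $S$. Every leave-one-out error of $\cF$ on $S$ corresponds to a different edge leaving $\sigma$. So Fact~\ref{fact loo} applies with $M=2k$. Let $\cB$ be the majority vote described there, after discarding up to three examples. For $n<4$ the claim is trivial once $C\geq3$.
\end{proof}

For the agnostic case we run $\cB$ on all admissible labelings of a part of the sample, following an idea of \cite{hklm}. Doing so at geometrically growing sample sizes, and penalizing labelings whose outputs stabilize slowly, removes all logarithmic factors. The proof is in Appendix~\ref{app agn}.

\begin{lemma}\label{lem agn}
Let $W$ be a $k$-envelope for $\cH$ with $k\geq1$. There is a total learner $\cA$, running in polynomial time with oracle $W$, such that $\magn_\cA(\eps,\delta)\leq C(k+\ln(1/\delta))/\eps^2$ for all $\eps,\delta\in(0,1)$.
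\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm rates}]
The lower bounds follow by averaging those of Lemma~\ref{lem lower} and Fact~\ref{fact classical}(1). For the upper bounds we may assume $d<\infty$, and $d\geq1$ because $|\cH|\geq3$. In the two total cases, apply Lemmas~\ref{lem oig} and~\ref{lem agn} to a $d$-envelope that is decidable or in $\Ptime$. In the remaining case take $\cG$ from Theorem~\ref{thm real} with $\vc(\cG)\leq d+1$. Then use the majority vote of Fact~\ref{fact classical}(2) with the computable ERM for $\cH\cup\cG$.
\end{proof}

The three lemmas do not need $|\cH|\geq3$. Moreover, a $0$-envelope yields a $1$-envelope by taking the admissible patterns on two points. This gives the following.

\begin{corollary}[Fundamental Theorem for efficient learners]\label{cor eff}
The following conditions on a class $\cH$ are equivalent.
\begin{enumerate}
\item Some efficient learner learns $\cH$ realizably.
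\item Some efficient learner learns $\cH$ agnostically.
\item $\pvc(\cH)<\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}[The cost of halting]
The agnostic upper bound in terms of $\evc$ was noted in \cite[Remark 28]{kk}. Theorem~\ref{thm rates} shows that it is tight for every class with at least three members. Together with Example~\ref{ex dims}, it also shows that for $\cH^{k,\ell}$ and fixed $\delta$ a computable learner needs $\Theta(k/\eps)$ realizable examples, while one that halts on all samples needs $\Theta(\ell/\eps)$.
\end{remark}

\section{Empirical Risk Minimization in Polynomial Time}\label{sec erm}

Corollary~\ref{cor eff} has no counterpart to conditions (5) to (7) of Theorem~\ref{thm real}. We now show that these conditions fail in polynomial time, even for the following more generous kind of learner.

\begin{definition}
A \textbf{Valiant learner} for $\cH$ is a randomized algorithm $\cA$ such that for every integer $a\geq1$ there is a polynomial $q$ with the following property. Given $a$, $n$ and $q(n)$ examples from a realizable distribution on strings of length at most $n$, it returns with probability at least $1/2$ a hypothesis of loss at most $1/a$. For fixed $a$, it runs in time polynomial in $n$, and its output can be evaluated at $x$ in time polynomial in $n$ and the length of $x$. For $h\in\cH$ we write $\cA[h]$ for the set of hypotheses that $\cA$ can return on samples labeled by $h$.
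\end{definition}

Every efficient learner that learns $\cH$ realizably is a Valiant learner.

\begin{theorem}\label{thm sep}
There is an RER class $\cH^*\seq\Hfin$ with $\vc(\cH^*)=\pvc(\cH^*)=1$ for which the following statements hold unless $\NP\seq\Ppoly$.
\begin{enumerate}
\item Let $\rho$ be a total compression scheme for $\cH^*$ such that $\rho(T,b)(x)$ is computable by polynomial-size circuits. Then its size satisfies $k(m)\geq(\ln m)^{1-o(1)}$ for infinitely many $m$.
\item Every Valiant learner $\cA$ for $\cH^*$ has $\sup_{h\in\cH^*}\vc(\cA[h])=\infty$.
\item No class $\cG$ with $\vc(\cG)<\infty$ and $\cS_{\cH^*}\seq\cS_\cG$ has an efficient ERM.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm rates}, the class $\cH^*$ is efficiently learnable from $O(\ln(1/\delta)/\eps)$ examples in the realizable case and $O(\ln(1/\delta)/\eps^2)$ in the agnostic case. Statement (2) says that no VC bound on the outputs of an efficient learner can account for this, even if one only counts the outputs for one target at a time.

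We first construct the class. A \emph{template} on $[N]$ is a set $P$ of nonempty partial functions from $[N]$ to $\cY$ that contains the total zero function and has $\vc(P)\leq1$. Templates are written as explicit tables, so they can be recognized in polynomial time. We read every string of length $n$ as a Boolean formula in at most $n$ variables, with malformed strings counting as unsatisfiable.

A \emph{block} is a tuple $z=(P,\varphi_1,\dots,\varphi_N)$, where $P$ is a template on $[N]$ and the $\varphi_i$ are formulas of a common length $n$. Fix a tuple encoding $\langle\cdot\rangle$ that can be computed and inverted in polynomial time. An \emph{open point} of $z$ is a point $\langle z,i,w\rangle\in\cX$ such that $i\in[N]$ and $w\in\{0,1\}^n$ satisfies $\varphi_i$. For every $p\in P$ that is defined at all $i$ with satisfiable $\varphi_i$, put
\[
h_{z,p}(x)=\begin{cases}p(i)&\text{if }x=\langle z,i,w\rangle\text{ is an open point of }z,\\0&\text{otherwise.}\end{cases}
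\]
Let $\cH^*$ consist of all these hypotheses, for all blocks $z$. The idea is that a sample reveals some of the formulas to be satisfiable. An efficient algorithm cannot tell which of the others are, so it does not know on which indices the target has to be defined.

\begin{lemma}\label{lem star}
$\cH^*$ is an RER subclass of $\Hfin$ with $\vc(\cH^*)=\pvc(\cH^*)=1$.
\end{lemma}

\begin{proof}
Each block has finitely many open points and satisfiability is decidable, so $\cH^*$ is an RER subclass of $\Hfin$. It has more than one member, so $\vc(\cH^*)\geq1$.

We define a $1$-envelope by excluding one pattern on each pair $x<x'$. If $x$ and $x'$ are not open points of a common block, exclude $(1,1)$. Otherwise write $x=\langle z,i,w\rangle$ and $x'=\langle z,i',w'\rangle$. If $i=i'$, exclude $(0,1)$. If $i\neq i'$, exclude the first pair of labels that no member of the template of $z$ assigns to $(i,i')$. Such a pair exists, and it is not $(0,0)$ because the template contains the zero function. Hypotheses from other blocks vanish at $x$ and $x'$. So no member of $\cH^*$ extends an excluded pattern, and the excluded pattern is computable in polynomial time.
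\end{proof}

The next proposition says that every efficiently testable property of the samples of $\cH^*$ also holds on a copy of each template.

\begin{proposition}[Transfer from partial classes]\label{prop transfer}
Assume $\NP\not\seq\Ppoly$. Let $\cT\supseteq\cS_{\cH^*}$ be a set of samples in $\Ppoly$, and let $P$ be a template on $[N]$. Then there are distinct points $x_1,\dots,x_N$ such that
\[
\big((x_i,p(i))\big)_{i\in\dom(p)}\in\cT\qquad\text{for all }p\in P.
\]
\end{proposition}

\begin{proof}
Suppose that there are no such points. We construct polynomial-size circuits for satisfiability. The last step of the argument is in the spirit of Ko's circuits for selective sets \cite{ko}.

Fix a length $n$ at which both satisfiable and unsatisfiable formulas exist, the other lengths being trivial. Fix a satisfying assignment $w(\varphi)$ for each satisfiable $\varphi$ of this length. If $p\in P$ and $\Phi=(\varphi_1,\dots,\varphi_N)$ has $\varphi_i$ satisfiable for all $i\in\dom(p)$, put
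\[
S_p(\Phi)=\big((\langle z,i,w(\varphi_i)\rangle,\,p(i))\big)_{i\in\dom(p)},\qquad\text{where }z=(P,\varphi_1,\dots,\varphi_N).
\]
These samples have two properties.
\begin{enumerate}
\item[(a)] If $\varphi_i$ is unsatisfiable for all $i\notin\dom(p)$, then $h_{z,p}$ belongs to $\cH^*$ and is consistent with $S_p(\Phi)$. Hence $S_p(\Phi)\in\cT$.
\item[(b)] If all $\varphi_i$ are satisfiable, then $S_p(\Phi)\notin\cT$ for some $p\in P$. This is our supposition for the points $x_i=\langle z,i,w(\varphi_i)\rangle$.
\end{enumerate}

Let $\mu$ and $\nu$ be any distributions on the satisfiable and on the unsatisfiable formulas of length $n$, respectively. Draw the $\varphi_i$ independently from $\mu$. By (b), there is a fixed $p\in P$ with $\Pr[S_p(\Phi)\notin\cT]\geq1/|P|$. Now change the distribution of the coordinates outside $\dom(p)$ from $\mu$ to $\nu$, one at a time. By (a), the probability ends at $0$. So at some coordinate $j\notin\dom(p)$ it drops by at least
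\[
\gamma=\frac1{N|P|}.
\]
By averaging we can fix all $\varphi_i$ with $i\neq j$ so that the drop is still at least $\gamma$. Let $F(\varphi_j)$ be the indicator of $S_p(\Phi)\notin\cT$. Then
\begin{equation}\label{eq gap}
\mathbb E_{\varphi\sim\mu}F(\varphi)-\mathbb E_{\psi\sim\nu}F(\psi)\geq\gamma.
\end{equation}
Since $j\notin\dom(p)$, no assignment for $\varphi_j$ is needed to write down $S_p(\Phi)$. The other formulas and the required assignments can be hardwired. Hence $F$ has a circuit of size at most $s(n)$, where the polynomial $s$ depends only on $P$ and $\cT$.

Consider the finite game in which one player picks a circuit $F$ of size at most $s(n)$, the other picks a satisfiable $\varphi$ and an unsatisfiable $\psi$, and the first receives $F(\varphi)-F(\psi)$. A mixed strategy of the second player matters only through its two marginals. So the value of the game is at least $\gamma$ by \eqref{eq gap}. The Minimax Theorem gives a random circuit $F$ with $\mathbb EF(\varphi)\geq\mathbb EF(\psi)+\gamma$ for all satisfiable $\varphi$ and unsatisfiable $\psi$. By Hoeffding's Inequality and a union bound, there are $O(n/\gamma^2)$ such circuits whose average is within $\gamma/3$ of $\mathbb EF$ on all $2^n$ inputs. Comparing this average with a fixed threshold decides satisfiability at length $n$. As $\gamma$ does not depend on $n$, we obtain $\NP\seq\Ppoly$, a contradiction.
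\end{proof}

We apply the proposition to the partial classes of \cite{ahhm}, which come from the following graphs. A \emph{biclique} is a complete bipartite graph.

\begin{fact}[\cite{balodis}, improving \cite{goos}]\label{fact ass}
For arbitrarily large $N$ there are finite graphs $\Gamma$ whose edges can be partitioned into $N$ bicliques and whose chromatic number satisfies $\ln\chi(\Gamma)\geq(\ln N)^{2-o(1)}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm sep}]
The first assertions are Lemma~\ref{lem star}. Assume $\NP\not\seq\Ppoly$.

(1) Take $\Gamma$ as in Fact~\ref{fact ass}, without isolated vertices, and let $L_i$ and $R_i$ be the sides of the $i$-th biclique. For a vertex $v$ put $p_v(i)=0$ if $v\in L_i$ and $p_v(i)=1$ if $v\in R_i$, and leave $p_v(i)$ undefined otherwise. If $p_u$ and $p_v$ took the values $(0,1)$ and $(1,0)$ on two indices, then the edge $uv$ would lie in two bicliques. So the functions $p_v$, together with the zero function, form a template $P$.

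Let $\cT$ be the set of samples that have length greater than $N$ or have a key of size at most $k(N)$ under $\rho$. Then $\cS_{\cH^*}\seq\cT$. Since $N$ is fixed, only constantly many keys have to be tried, so $\cT\in\Ppoly$. Take $x_1,\dots,x_N$ from Proposition~\ref{prop transfer}, and color each vertex $v$ by a key of size at most $k(N)$ of the sample $((x_i,p_v(i)))_{i\in\dom(p_v)}$. If $uv$ is an edge of the $i$-th biclique, then the two samples label $x_i$ differently, so they have no common key. The coloring is therefore proper, and
\[
\chi(\Gamma)\leq(2N+3)^{k(N)}.
\]
This gives $k(N)\geq(\ln N)^{1-o(1)}$.

(2) Suppose that $\vc(\cA[h])\leq d$ for all $h\in\cH^*$. We derandomize $\cA$ and then follow \cite{my} to obtain a compression scheme that contradicts (1). By uniform convergence \cite{vc}, there is a power of two $m_0$, depending only on $d$, with the following property. For every $h$ and every distribution $Q$ on examples, there is a sample $T$ of length $m_0$ from the support of $Q$ such that
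\begin{equation}\label{eq net}
L_Q(f)\leq1/3\qquad\text{for all }f\in\cA[h]\text{ that are consistent with }T.
\end{equation}

Let $T$ be a sample of length $m_0$ whose longest point has length $n$. Run $\cA$ with $a=2m_0$ on examples drawn uniformly from the entries of $T$. If $T\in\cS_{\cH^*}$, the output is consistent with $T$ with probability at least $1/2$. There are $2^{O(n)}$ samples $T$ for each $n$. So there is a list of $O(n)$ random strings such that, for each of these samples that lies in $\cS_{\cH^*}$, at least one string leads to a consistent output. Let $g_T$ be the first consistent output, or the zero hypothesis if there is none. The map $(T,x)\mapsto g_T(x)$ has polynomial-size circuits. Whenever $T$ is labeled by $h\in\cH^*$, the hypothesis $g_T$ is consistent with $T$ and lies in $\cA[h]$.

Now let $S$ be any sample labeled by some $h\in\cH^*$. By \eqref{eq net}, for every distribution $Q$ on the examples of $S$ there is a $T$ taken from $S$ with $L_Q(g_T)\leq1/3$. By the Minimax Theorem there is a distribution on such $T$ under which each example of $S$ is misclassified with probability at most $1/3$. The functions $f\mapsto f(x)$ on $\cA[h]$ form a class of VC-dimension less than $2^{d+1}$ \cite{assouad}. By uniform convergence for this class, there are $T_1,\dots,T_K$ taken from $S$, with $K$ depending only on $d$, whose empirical frequencies approximate all these probabilities within $1/8$. The majority vote of $g_{T_1},\dots,g_{T_K}$ is then consistent with $S$. Mapping the concatenation of $T_1,\dots,T_K$ to this vote, and all other keys to the zero hypothesis, is a compression scheme of constant size $Km_0$ with polynomial-size circuits. This contradicts (1).

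(3) An efficient ERM $\cA$ for $\cG$ is also an ERM for $\cH^*\cup\cG$, a class of the same VC-dimension. By Fact~\ref{fact classical}(2) it is a Valiant learner for $\cH^*$. But $\cA[h]\seq\cG$ for all $h$, which contradicts (2).
\end{proof}

The bound in (1) is optimal up to the $o(1)$ in the exponent, by the standard compression argument from boosting \cite{schapire,freund}.

\begin{lemma}\label{lem vote}
Let $W$ and $\cB$ be as in Lemma~\ref{lem oig}. There is $m_0\leq Ck$ such that every admissible pattern $\sigma$ on $m$ points agrees with the majority vote of at most $C\ln(2m)$ hypotheses $\cB(T)$, where each $T$ consists of $m_0$ examples from $\sigma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem oig}, we can choose $m_0$ so that for every distribution $Q$ on the graph of $\sigma$ some such $T$ has $L_Q(\cB(T))\leq1/3$. The Minimax Theorem gives a random $T$ for which $\cB(T)$ errs at each point of $\sigma$ with probability at most $1/3$. Take independent copies, and apply Hoeffding's Inequality and a union bound over the $m$ points.
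\end{proof}

The lemma also shows that Theorem~\ref{thm sep} cannot be proved without a hardness assumption, short of separating $\Ptime$ from $\NP$. Say that \emph{ERM is universal for efficient learning} if every class with an efficient realizable learner is contained in a class of finite VC-dimension that has an efficient ERM.

\begin{theorem}\label{thm equiv}
If $\Ptime=\NP$, then ERM is universal for efficient learning. If ERM is universal for efficient learning, then $\NP\seq\Ppoly$. When efficiency is defined by polynomial-size circuits, ERM is universal if and only if $\NP\seq\Ppoly$.
\end{theorem}

\begin{proof}
Universality implies $\NP\seq\Ppoly$ by Corollary~\ref{cor eff} and Theorem~\ref{thm sep}(3). The proof of that theorem applies unchanged to learners given by circuits.

Assume $\Ptime=\NP$, and let $\cH$ have an efficient realizable learner. By Corollary~\ref{cor eff} it has a $k$-envelope $W\in\Ptime$ with $k\geq1$. Let $X_j$ be the set of strings of length at most $j$, and put
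\[
\cG=\{\sigma^0\colon\sigma\text{ is an admissible pattern on }X_j\text{ for some }j\in\N\}\seq\cG_W.
\]
As in Lemma~\ref{lem cover}, we have $\cS_\cH\seq\cS_\cG$ and $\vc(\cH\cup\cG)=\vc(\cG)\leq k+1$. If the points of a sample $S$ lie in $X_n$, then the minimum of $L_S$ over $\cH\cup\cG$ is attained by some $\sigma^0$ with $\sigma$ admissible on $X_j$ and $j\leq n$. By Lemma~\ref{lem vote}, every such $\sigma$ is described by $j$ and $O(n+1)$ samples of length $m_0$ over $X_j$. The description has polynomial length and allows us to evaluate $\sigma^0$ in polynomial time. Whether a description defines an admissible pattern on $X_j$ is a $\mathsf{coNP}$ condition. So the first description of least empirical loss among those that do can be found in polynomial time with a $\Sigma_2^p$ oracle. Since $\Ptime=\NP$, this is an efficient ERM for $\cH\cup\cG$.

If the learner for $\cH$ is given by circuits, the proof of Lemma~\ref{lem lower} yields an envelope $W\in\Ppoly$. With circuits for $W$ as advice, the ERM above is again computed in the polynomial hierarchy. This hierarchy is contained in $\Ppoly$ if $\NP$ is.
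\end{proof}

\section{Summary and Open Questions}

The two parts of the Fundamental Theorem react differently to computational constraints. The characterization of sample complexity by a dimension holds for partial computable, total computable and efficient learners, and only the complexity of the envelope changes. The universality of ERM holds for computable learners, which supports the view of \cite{kk} that computable learning is the learning of RER classes. For efficient learners it fails unless $\NP\seq\Ppoly$, because a total class can look like a partial one to every efficient algorithm.

Two quantitative questions remain. The degree of the running time in Lemma~\ref{lem oig} grows with the dimension. Boosting avoids this, but loses logarithmic factors in the sample size.

\begin{question}
Given a learner that reaches error and failure probability $1/100$ from $m_0$ realizable examples, can one always reach error $\eps$ from $O(m_0/\eps)$ examples with a number of calls and an additional running time that are polynomial in $m_0/\eps$ and the bit length?
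\end{question}

Theorem~\ref{thm sep} shows that the VC-dimension of the outputs of an efficient learner may have to grow with the bit length. The descriptions in Lemma~\ref{lem vote} show that polynomial growth is enough to fit every admissible pattern.

\begin{question}
Is there a class with finite $\pvc$ such that, under a standard hardness assumption, the outputs of every Valiant learner on strings of length $n$ have VC-dimension $n^{\Omega(1)}$?
\end{question}

\appendix

\section{Proof of Lemma~\ref{lem comp}}\label{app comp}

We use the main combinatorial step in the proof of \cite[Theorem 1.1]{cai}, described in Section 1.1 of that paper.

\begin{fact}[\cite{cai}]\label{fact pool}
Let $\mathcal C$ be a finite class of VC-dimension at most $d$, where $d\geq2$, with an arbitrary linear order. For a set $U$ of points, its \emph{pool} contains, for each pattern on $U$ realized by $\mathcal C$, the first member of $\mathcal C$ that realizes it. For every $S\in\cS_{\mathcal C}$ there are a set $U$ of at most $Cd^2\ln^2d$ points of $S$ and a distribution on the pool of $U$ under which each example of $S$ is misclassified with probability at most $1/4$.
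\end{fact}

An algorithm that lists a class cannot tell when the pool is complete. We therefore add the size of the pool to the key.

\begin{proof}[Proof of Lemma~\ref{lem comp}]
Let $g_0,g_1,\dots$ be a computable listing of the class, and let $g_s$ be consistent with $S$. Apply Fact~\ref{fact pool} to the restrictions of $g_0,\dots,g_s$ to the points of $S$, ordered by first occurrence. Let $t\leq(|U|+1)^d$ be the size of the resulting pool. Its members are the restrictions of the first $t$ hypotheses in the listing that show a new pattern on $U$. Programs for these $t$ hypotheses can be computed from $U$ and $t$.

Now run the weighted majority algorithm \cite{lw}. Give each of the $t$ hypotheses weight $1$. As long as their weighted vote, with ties resolved to $0$, misclassifies an example of $S$, record that example and halve the weights of the hypotheses that misclassify it. After $M$ rounds the total weight is at most $t(3/4)^M$. By Fact~\ref{fact pool} and averaging, one of the hypotheses has erred in at most $M/4$ rounds. Hence $2^{-M/4}\leq t(3/4)^M$, which gives $M\leq9\ln t\leq Cd\ln d$. So the process stops with a vote that is consistent with $S$.

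The key consists of the examples on $U$, followed by the recorded examples, and a bit string encoding $|U|$ and $t$. Its size is at most $Cd^2\ln^2d$. From the key one computes the $t$ hypotheses, their final weights, and a program for their vote. On an arbitrary key this procedure either diverges or returns a program for a total function.
\end{proof}

If the class is $\cG_W$ for a decidable envelope $W$, then the number of patterns it realizes on $U$ is computable. Keys that are malformed or have too large a value of $t$ can then be mapped to the zero hypothesis. This gives the total scheme in the second row of Table~\ref{table main}.

\section{Proof of Lemma~\ref{lem agn}}\label{app agn}

The proof combines chaining with structural risk minimization. Let $\cB$ be the learner from Lemma~\ref{lem oig}.

\medskip
\noindent\textbf{I.\ The learner.}
Given $m$ examples, return the zero hypothesis if $m<2k$. Otherwise put $n_j=2^jk$, let $J$ be maximal with $n_J\leq m/2$, and put $n=n_J$. Then $n>m/4$. Let $u_1,\dots,u_n$ be the points of the first $n$ examples, and let $S$ consist of the next $n$ examples. For every admissible pattern $\sigma$ on $\{u_1,\dots,u_n\}$ and $0\leq j\leq J$ put
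\[
f_j^\sigma=\cB\big(((u_i,\sigma(u_i)))_{i\leq n_j}\big).
\]
Write $\Delta_S(f,g)$ for the fraction of the examples of $S$ at which $f$ and $g$ disagree. Let $\ell(\sigma)$ be the least $\ell\in\{0,\dots,J\}$ such that
\begin{equation}\label{eq level}
\Delta_S(f_j^\sigma,f_{j-1}^\sigma)\leq2^{-(j-\ell)/2}\qquad\text{for all }\ell<j\leq J.
\end{equation}
This condition then also holds for every larger $\ell$. Put $r_\ell=\sqrt{n_\ell/n}=2^{-(J-\ell)/2}$. The learner returns $f_J^{\hat\sigma}$, where $\hat\sigma$ is the first minimizer of
\[
L_S(f_J^\sigma)+\kappa\,r_{\ell(\sigma)}
\]
and $\kappa$ is a universal integer chosen below. There are at most $(n+1)^k$ patterns $\sigma$, and they can be listed as in Lemma~\ref{lem oig}. So the learner runs in polynomial time with oracle $W$.

\medskip
\noindent\textbf{II.\ The good event.}
Fix a distribution $\D$, and write $\Delta_\D(f,g)$ for the probability that $f$ and $g$ disagree and $Z(f)=L_\D(f)-L_S(f)$. Choose $h\in\cH$ whose loss is within $1/n$ of the infimum over $\cH$. Let $\sigma^*$ be the restriction of $h$ to $\{u_1,\dots,u_n\}$, and write $f_j^*=f_j^{\sigma^*}$.

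Put $\lambda=\ln(1/\delta)$. Let $j_0$ be least with $n_{j_0}\geq K(k+\lambda)$, where $K\geq1$ is a universal constant chosen below. Then $n_{j_0}\leq2K(k+\lambda)$. We prove that the excess loss is $O(\sqrt{(k+\lambda)/n})$ with probability at least $1-\delta$. This is trivial if $j_0>J$, so assume $j_0\leq J$. For $j_0\leq j\leq J$ put
\[
\delta_j=2^{j_0-j-3}\delta,\qquad\eta_j=\frac{k+\ln(1/\delta_j)}{n_j},\qquad t_j=k\ln(e2^j)+\ln(1/\delta_j).
\]
Using $j+1\leq2^\ell(j-\ell+1)$ for the second estimate, we get
\begin{equation}\label{eq params}
\eta_j\leq\frac{4(j-j_0+1)}{K\,2^{j-j_0}}\qquad\text{and}\qquad t_j\leq5n_\ell(j-\ell+1)\quad\text{for }j_0\leq\ell\leq j.
\end{equation}
Consider the following statements, where (b) and (d) are required only for $j>j_0$.
\begin{enumerate}
\item[(a)] $\Delta_\D(f_j^*,h)\leq C\eta_j$.
\item[(b)] $\Delta_S(f_j^*,f_{j-1}^*)\leq2\Delta_\D(f_j^*,f_{j-1}^*)+C\ln(1/\delta_j)/n$.
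\item[(c)] $|Z(f_j^\sigma)|\leq C\sqrt{t_j/n}$ for all $\sigma$.
\item[(d)] $|Z(f_j^\sigma)-Z(f_{j-1}^\sigma)|\leq C\sqrt{\Delta_S(f_j^\sigma,f_{j-1}^\sigma)\,t_j/n}+Ct_j/n$ for all $\sigma$.
\end{enumerate}
We claim that, for a suitable $C$ not depending on $K$ or $\kappa$, each of them fails for a given $j$ with probability at most $\delta_j$.

Statement (a) is Lemma~\ref{lem oig} for the marginal of $\D$ labeled by $h$. For the others, condition on $u_1,\dots,u_n$. This fixes all $f_j^\sigma$ and leaves $S$ distributed as $\D^n$. Statement (b) is then the multiplicative Chernoff bound. Both $f_j^\sigma$ and $f_{j-1}^\sigma$ are determined by the values of $\sigma$ at $u_1,\dots,u_{n_j}$. So by Fact~\ref{fact sauer} there are at most $(e2^j)^k$ such pairs, and it suffices to bound the failure probability for each pair by $e^{-t_j}$. For (c) this is Hoeffding's Inequality. For (d), the difference between the losses of $f$ and $g$ on one example lies in $[-1,1]$ and has variance at most $\Delta_\D(f,g)$. Bernstein's Inequality therefore gives (d) with $\Delta_\D$ in place of $\Delta_S$, and the Chernoff bound gives $\Delta_\D\leq2\Delta_S+Ct_j/n$. This proves the claim.

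Since $4\sum_j\delta_j\leq\delta$, all the statements hold together with probability at least $1-\delta$. We assume this from now on.

\medskip
\noindent\textbf{III.\ The comparator has a low level.}
By (a), (b), the triangle inequality, $n\geq n_j$ and \eqref{eq params}, we have for $j_0<j\leq J$
\[
\Delta_S(f_j^*,f_{j-1}^*)\leq C(\eta_j+\eta_{j-1})\leq\frac{C(j-j_0+1)}{K\,2^{j-j_0}}\leq2^{-(j-j_0)/2},
\]
where the last step holds if $K$ is large enough. Fix such a $K$. Then $\ell(\sigma^*)\leq j_0$.

\medskip
\noindent\textbf{IV.\ Chaining.}
Let $\sigma$ be arbitrary and put $\ell=\max\{\ell(\sigma),j_0\}$. Write $Z(f_J^\sigma)$ as $Z(f_\ell^\sigma)$ plus the increments at the levels $\ell<j\leq J$. By (c), (d), \eqref{eq level} and \eqref{eq params},
\[
|Z(f_J^\sigma)|\leq Cr_\ell+Cr_\ell\sum_{i\geq1}\sqrt{(i+1)2^{-i/2}}+Cr_\ell^2(J-\ell+1)^2.
\]
The series converges, and $r_\ell(J-\ell+1)^2=2^{-(J-\ell)/2}(J-\ell+1)^2$ is bounded by a universal constant. So we can fix $\kappa$ such that
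\[
|Z(f_J^\sigma)|\leq\kappa\max\{r_{\ell(\sigma)},r_{j_0}\}\qquad\text{for all }\sigma.
\]
By the choice of $\hat\sigma$ and step III,
\begin{align*}
L_\D(f_J^{\hat\sigma})&\leq L_S(f_J^{\hat\sigma})+\kappa r_{\ell(\hat\sigma)}+\kappa r_{j_0}\\
&\leq L_S(f_J^*)+2\kappa r_{j_0}\\
&\leq L_\D(f_J^*)+3\kappa r_{j_0}\\
&\leq L_\D(h)+C\eta_J+3\kappa r_{j_0}.
\end{align*}
Finally, $\eta_J\leq Cr_{j_0}$ by \eqref{eq params}, and $1/n\leq r_{j_0}\leq\sqrt{8K(k+\lambda)/m}$. So the excess loss is at most $C\sqrt{(k+\ln(1/\delta))/m}$, which proves the lemma.\qed

\end{document}
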